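# The Four Rates of Fixed-Confidence Pure Exploration in Structured Infinitely-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Aziz, Anderton, Kaufmann and Aslam (2018) showed that finding an arm within $\epsilon$ of the top-$\alpha$ fraction with confidence $1-\delta$ can require order $\frac1\alpha\log\frac1\delta$ pulls. Arms are observed in their model, so a learner may know something about the mapping from arms to means. We determine how far any such knowledge can lower their bound. For an arbitrary class of mean mappings and a worst-case distribution over arms, we (1) prove that, at all but at most two tolerances $\epsilon$, the optimal sample complexity has order $\frac1\alpha\log\frac1\delta$, $\log\frac1\alpha+\log\frac1\delta$, $\log\frac1\delta$ or $0$; (2) identify the finite configurations of arms that decide which rate applies, and find the coefficient of the first rate up to constants that do not depend on the class; (3) characterize the non-asymptotic complexity up to a polynomial and a factor of three in $\epsilon$; and (4) show that other rates do appear at the excluded tolerances, or when arms need not be drawn from the reservoir.

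## 1 Introduction

In an infinitely-armed bandit, a learner draws arms from a distribution $M$ and pulls them to observe noisy rewards. The best arms may be arbitrarily rare, so the learner settles for an arm whose mean is within $\epsilon$ of the top-$\alpha$ fraction. Aziz et al. (2018) proved that doing so with probability $1-\delta$ can require order $\frac{1}{\alpha\epsilon^2}\log\frac1\delta$ pulls. Gong and Sellke (2023) matched this up to a factor $\log\frac1\alpha$.

There are two traditions for handling infinitely many arms. One treats arms as anonymous draws from a reservoir (Berry et al., 1997). The other assumes that the mean is a structured function of the arm (Kleinberg et al., 2008). The model of Aziz et al. has room for both, because it separates the measure $M$ from the mean mapping $\mu$ and lets the learner see each arm. In their main example, an arm is a classifier whose description is visible and whose accuracy is not.

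Their lower bound raises $\mu$ on a set of measure $\alpha$ and leaves it unchanged elsewhere. If $\mu$ is known to lie in a class $\mathcal F$, this alternative may be ruled out. We ask which classes allow an improvement, and how large it can be.

One might expect a continuum of rates as the class varies. We show that there are only four. In particular, structure either leaves the dependence on $\frac1\alpha$ linear or makes it at most logarithmic. Away from two critical tolerances, no class has a rate such as $\alpha^{-1/2}$, $\log^2\frac1\alpha$, $\log\log\frac1\alpha$ or $\log\frac1\alpha\cdot\log\frac1\delta$. We assume no convexity, smoothness or bound on the capacity of $\mathcal F$.

Section 2 states the classification and discusses earlier work. Section 3 proves the lower bounds. Section 4 gives the algorithms and compares the two sides. The remaining proofs are in the appendices.

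## 2 Pure Exploration over a Class of Mean Mappings

### 2.1 Setup, Assumptions, and Notation

Let $\mathcal W$ be a measurable space of arms with measurable singletons, and let $\Theta\subseteq[0,1]$ be an interval. The learner knows a nonempty class $\mathcal F$ of measurable mappings $\mathcal W\to\Theta$. A bandit model is a pair $(M,\mu)$, where $M$ is a probability measure on $\mathcal W$ and $\mu\in\mathcal F$. Pulling $w$ gives an independent reward with law $p_{\mu(w)}$.

**Assumption 1.** The law $p_\theta$ has mean $\theta$ and is $1$-sub-Gaussian. Moreover, $d(x,y):=\mathrm{KL}(p_x\|p_y)\le\kappa(x-y)^2$ for all $x,y\in\Theta$.

This covers unit-variance Gaussian rewards ($\kappa=\frac12$) and Bernoulli rewards with $\Theta=[\frac14,\frac34]$ ($\kappa=\frac{16}3$).

**Assumption 2.** Some countable subclass of $\mathcal F$ approximates every $f\in\mathcal F$ arbitrarily well on every finite set of arms.

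Assumption 2 is automatic for countable $\mathcal W$ and is used only for measurability. Our algorithms consult $\mathcal F$ only by asking whether some member satisfies finitely many strict inequalities.

The learner may draw independent arms from $M$ and observe them. It may pull or recommend any arm it has drawn, and no others. Its cost $\tau$ is the number of pulls. We do not consider computation time.

Throughout, $0<\alpha\le\frac14$, $0<\delta\le\frac1{10}$, $\epsilon>0$, $0<\gamma\le1$ and $L=\log\frac1\delta$. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Objective and Main Result

Let $q=\inf\{\theta: M(\mu\le\theta)\ge1-\alpha\}$, and note that $M(\mu\ge q)\ge\alpha$. An algorithm is *$(\alpha,\epsilon,\delta)$-correct* if, for every $M$ and every $\mu\in\mathcal F$, it stops almost surely and its recommendation $\hat s$ satisfies
$$\mathbb P^M_\mu\big(\mu(\hat s)\ge q-\epsilon\big)\ge1-\delta .$$
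We study
$$N(\alpha,\epsilon,\delta)=\inf_{\text{correct algorithms}}\ \sup_{M,\ \mu\in\mathcal F}\ \mathbb E^M_\mu[\tau].$$

**Definition 1.** Consider distinct arms $w_1,\dots,w_k$ and mappings $f_1,\dots,f_k\in\mathcal F$.

- They form an *$\epsilon$-cycle* if $f_i(w_{i+1})>f_i(w_i)+\epsilon$ for all $i$, with indices modulo $k$.
- They form an *$\epsilon$-peak family* if $f_i(w_i)>f_i(w_j)+\epsilon$ for all $i\ne j$.
- An $\epsilon$-peak family is an *$\epsilon$-star* with center $f_0\in\mathcal F$ if $|f_i(w_j)-f_0(w_j)|\le k^{-1/2}$ for all $i\ne j$. Its *height* is $\max_i|f_i(w_i)-f_0(w_i)|$.

In a cycle, no arm is safe to recommend without data. In a peak family, each mapping has its own unique acceptable arm. In a star, the other arms also say almost nothing about where the peak is.

Let $\mathfrak p(\epsilon)$ be the supremum of the sizes of $\epsilon$-peak families. Define $\mathfrak s(\epsilon)$ likewise for $\epsilon$-stars, and $\mathfrak s_\mu(\epsilon)$ for $\epsilon$-stars centered at $\mu$. All three are at least $1$ and nonincreasing in $\epsilon$. Subfamilies of peak families are peak families, and subfamilies of stars are stars. The peak inequalities themselves force the arms to be distinct.

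With $\sup\emptyset=0$, set
$$\epsilon_1=\sup\{\epsilon:\mathfrak s(\epsilon)=\infty\},\quad \epsilon_2=\sup\{\epsilon:\mathfrak p(\epsilon)=\infty\},\quad \epsilon_3=\sup\{\epsilon:\text{an $\epsilon$-cycle exists}\}.$$
Two peaks give a cycle, so $0\le\epsilon_1\le\epsilon_2\le\epsilon_3\le1$. For $\epsilon<\epsilon_1$, let
$$h(\epsilon)=\inf\{h:\ \epsilon\text{-stars of height at most $h$ exist in every size}\}.$$
This function is nondecreasing, and $\epsilon\le h(\epsilon)\le1$. Indeed, in a star of size $k\ge2$, an index $i$ minimizing $f_0(w_i)$ satisfies $f_i(w_i)>f_0(w_i)+\epsilon-k^{-1/2}$.

**Theorem 2.** *Fix $\mathcal F$ and $\epsilon>0$. Uniformly over all sufficiently small $\alpha$ and $\delta$,*
$$
N(\alpha,\epsilon,\delta)\asymp
\begin{cases}
\frac1\alpha\log\frac1\delta & \text{if }\epsilon<\epsilon_1,\\[2pt]
\log\frac1\alpha+\log\frac1\delta & \text{if }\epsilon_1<\epsilon<\epsilon_2,\\[2pt]
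\log\frac1\delta & \text{if }\epsilon_2<\epsilon<\epsilon_3,\\[2pt]
0 & \text{if }\epsilon\ge\epsilon_3,
\end{cases}
$$
*with constants depending on $\mathcal F$, $\epsilon$ and $\kappa$. Moreover, for all but countably many $\epsilon<\epsilon_1$ and all sufficiently small $\alpha$,*
$$\frac{c}{\kappa}\cdot\frac{L}{\alpha\,h(\epsilon)^2}\ \le\ N(\alpha,\epsilon,\delta)\ \le\ C\,\frac{L}{\alpha\,h(\epsilon)^2}.\tag{1}$$

By (1), the only benefit of structure in the first regime is to replace $\epsilon$ by $h(\epsilon)$ in the bound of Aziz et al.

**Decision stumps.** Let the arms be the classifiers $x\mapsto\mathbf 1(x>w)$ for $w\in\mathbb Z$, and let $\mathcal F$ contain all their accuracy curves with values in $[\frac14,\frac34]$. Put mass $h\le\frac14$ on each of the labeled examples $(i-\frac12,0)$ and $(i+\frac12,1)$, and label the remaining mass by a fair coin. The accuracy is then $\frac12+h$ at $w=i$ and $\frac12$ elsewhere. Thus $h(\epsilon)=\epsilon$ for $\epsilon<\frac14$. Knowing that the arms are stumps on a single feature saves at most a constant factor.

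**Other classes.** The mappings in an $\epsilon$-peak family are more than $\epsilon$ apart in the supremum norm. Hence $\epsilon_2=0$ for totally bounded classes, such as the $1$-Lipschitz mappings on a compact metric space. Nondecreasing mappings on a line have $\epsilon_3=0$. Proposition 14 gives a class that passes through all four regimes.

### 2.3 Related Work

The quantile objective is due to Chaudhuri and Kalyanakrishnan (2017) and Aziz et al. (2018), and was developed by Ren et al. (2019) and Gong and Sellke (2023). These works impose no structure on $\mu$. Our confidence amplification follows Gong and Sellke's idea of combining many rough estimates with a few precise ones. As a by-product, it removes the factor $\log\frac1\alpha$ from their upper bound.

For general classes on a fixed arm set, complexity measures include the haystack dimension (Amin et al., 2011), the eluder dimension (Russo and Van Roy, 2013) and the decision-estimation coefficient (Foster et al., 2021a). Hanneke and Wang (2025) characterize learnability by a maximin volume $v$. Their bounds are exponentially far apart, and they show that every complexity between $\log\frac1v$ and $\frac1v$ occurs, up to logarithmic factors. Brukhim et al. (2025) show that no dimension witnessed by finite configurations characterizes the noise-free problem. In our setting $M$ can be supported on any finite configuration, which is what makes a classification possible. Lemma 10 connects our peak families to the maximin volume.

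The closest results are in active classification. Hanneke and Yang (2015) introduced the star number. Kane et al. (2017) generalized it to the inference dimension, which separates at most logarithmic from at least linear query complexity. Hopkins et al. (2020) treat noisy queries in that framework, and Foster et al. (2021b) use a real-valued star number for contextual bandit regret. We borrow the leave-one-out argument of Kane et al. and combine it with the reweighting method of Clarkson (1995).

Those dimensions control the cost of determining a function's values, which can far exceed the cost of finding a near-maximum. For instance, the class consisting of the constant $1$ and the mappings $1-\mathbf 1_{\{i\}}$ on $\mathbb N$ has infinite star number in the sense of Hanneke and Yang, while $\mathfrak p(\epsilon)\le2$. To our knowledge, no classification of rates was previously known for structured pure exploration with a quantile objective.

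## 3 Lower Bounds

### 3.1 Sample complexity lower bounds

Each configuration in Definition 1 gives a lower bound. These bounds hold even if the learner knows $M$.

**Theorem 3.** *Let $k$ be an integer with $2\le k<1/\alpha$.*

*(a) Suppose there is an $\epsilon$-star of size $s\ge k$, height at most $h$ and center $\mu$. Then there is a measure $M$ on which every $(\alpha,\epsilon,\delta)$-correct algorithm satisfies*
$$\mathbb E^M_\mu[\tau]\ge\frac{k-1}{2\kappa\,(h^2+k/s)}\log\frac1{4\delta}.$$

*(b) If $\mathfrak p(\epsilon)\ge k$, then $N(\alpha,\epsilon,\delta)\ge\frac1{2\kappa}\log\frac{k-1}\delta$.*

*(c) If there is an $\epsilon$-cycle of length $k$, then $N(\alpha,\epsilon,\delta)\ge\frac1\kappa\big(\frac Lk-\log2\big)$.*

### 3.2 Proof of Theorem 3

We use the change of measure of Kaufmann et al. (2016, Lemma 1), in the form established by Aziz et al. (2018, Appendix A). Consider two mappings $\mu,\lambda$, the same measure $M$, and an algorithm with $\mathbb E^M_\mu[\tau]<\infty$. For every event $\mathcal E$ determined when the algorithm stops,
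$$\mathbb E^M_\mu\Big[\sum_{t=1}^\tau d\big(\mu(W_t),\lambda(W_t)\big)\Big]\ \ge\ \mathrm{kl}\big(\mathbb P^M_\mu(\mathcal E),\mathbb P^M_\lambda(\mathcal E)\big).\tag{2}$$
Here $W_t$ is the $t$-th arm pulled and $\mathrm{kl}$ is the binary relative entropy. We also use $\mathrm{kl}(x,y)\ge x\log\frac1y-\log2$. Once $M$ is fixed, $\mathbb P_i$ and $\mathbb E_i$ refer to the model $(M,f_i)$.

The next lemma uses the device of Mannor and Tsitsiklis (2004) of setting aside the few answers that are likely under $f_0$.

**Lemma 4.** *Fix $M$, mappings $f_0,\dots,f_k$, and sets of arms $A_1,\dots,A_k$ such that each arm lies in at most $K$ of the sets, for an integer $K\ge1$. Suppose an algorithm satisfies $\mathbb P_i(\hat s\in A_i)\ge1-\delta$ for $1\le i\le k$, and every arm $w$ it can pull satisfies $\sum_{i=1}^k(f_i(w)-f_0(w))^2\le V$. Then*
$$\mathbb E_0[\tau]\ge\frac{k-2K+1}{2\kappa V}\log\frac1{4\delta}.$$

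*Proof.* Since $\sum_i\mathbb P_0(\hat s\in A_i)\le K$, at least $k-2K+1$ indices satisfy $\mathbb P_0(\hat s\notin A_i)\ge\frac12$. For each such index, (2) gives
$$\kappa\,\mathbb E_0\Big[\sum_{t\le\tau}\big(f_i(W_t)-f_0(W_t)\big)^2\Big]\ge\mathrm{kl}\big(\tfrac12,\delta\big)\ge\tfrac12\log\tfrac1{4\delta}.$$
Summing over these indices proves the claim. ∎

In each part of Theorem 3, let $M$ be uniform on $k$ arms $w_1,\dots,w_k$ of the configuration. As $\alpha<1/k$, the quantile $q$ is the largest of their means.

**(a)** Under $f_i$, the only acceptable arm is $w_i$. Apply Lemma 4 with $A_i=\{w_i\}$, $K=1$ and $V=h^2+k/s$.

**(b)** Under $f_1$, the arms $w_2,\dots,w_k$ are recommended with total probability at most $\delta$. So some $i\ne1$ has $\mathbb P_1(\hat s=w_i)\le\delta/(k-1)$, while $\mathbb P_i(\hat s=w_i)\ge\frac9{10}$. By (2) and $d\le\kappa$,
$$\kappa\,\mathbb E_i[\tau]\ge\tfrac9{10}\log\tfrac{k-1}\delta-\log2\ge\tfrac12\log\tfrac{k-1}\delta .$$

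**(c)** Some $i$ has $\mathbb P_1(\hat s=w_i)\ge1/k$. This arm is unacceptable under $f_i$, so $\mathbb P_i(\hat s=w_i)\le\delta$. Then (2) gives $\kappa\,\mathbb E_1[\tau]\ge L/k-\log2$. ∎

## 4 Algorithms and Upper Bounds

A *pool* is a finite list of drawn arms, possibly with repetitions. We write $\mu^\circ$ for its largest mean. The *standard pool* is the one used by Aziz et al. It consists of $n=\lceil\frac1\alpha\log\frac2\delta\rceil$ draws from $M$, so that
$$\mathbb P(\mu^\circ<q)\le(1-\alpha)^n\le\delta/2.\tag{3}$$

An *$(a,p)$-estimate* of an arm is the average of $\lceil2a^{-2}\log\frac2p\rceil$ fresh rewards. It is *accurate* if its error is strictly less than $a$, which has probability at least $1-p$.

We use two subroutines, both analyzed in Appendix A. The first is a variant of Median Elimination (Even-Dar et al., 2006).

**Lemma 5 (Knockout).** *Given a pool of $n$ arms, $Cn/\gamma^2$ pulls suffice to return an arm of mean at least $\mu^\circ-\gamma$ with probability at least $\frac{19}{20}$.*

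**Lemma 6 (Amplification).** *Let $\mathcal A$ be a procedure that returns an arm, can be run repeatedly and independently, and uses at most $B$ pulls in expectation. There is a procedure $\mathrm{Amplify}(\mathcal A,\gamma,\delta)$ that uses at most $C(B+\gamma^{-2})\log\frac1\delta$ pulls in expectation and has the following property. For every $\theta$, if $\mathcal A$ returns an arm of mean at least $\theta$ with probability at least $\frac12$, then $\mathrm{Amplify}$ returns an arm of mean at least $\theta-\gamma$ with probability at least $1-\delta$.*

### 4.1 The algorithm

Suppose arms $x_1,\dots,x_m$ have estimates $y_1,\dots,y_m$. An arm $w$ is an *$(\epsilon,\eta)$-challenger* if some $f\in\mathcal F$ satisfies
$$|f(x_j)-y_j|<\eta/2\quad\text{and}\quad f(w)>f(x_j)+\epsilon\qquad\text{for all }j\le m.\tag{4}$$
Algorithm 1 repeatedly doubles the weights of challengers. If there are no large stars, challengers carry little weight on average, so the total weight grows slowly. On the other hand, the good arms are challengers whenever the sample is poor. Slow growth therefore certifies that most samples were good.

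> **Algorithm 1**
>
> **Input:** a pool with nonnegative initial weights of total $\Phi_0\ge1$, and parameters $\epsilon,\gamma,\delta$.
>
> **For** stages $r=1,2,\dots$:
>
> 1. Set $s=2^r$, $m=32s$, $\eta=\min\{s^{-1/2},\gamma\}$ and $T=\lceil10\log(2^{r+2}\Phi_0/\delta)\rceil$. Restore the initial weights.
> 2. Play $T$ rounds. In each round:
>    - Sample $x_1,\dots,x_m$ independently from the pool, in proportion to the current weights.
>    - Compute an $(\frac\eta2,\frac1{32m})$-estimate of each. Record an arm with the largest estimate as the round's *leader*.
>    - Double the weight of every $(\epsilon,\eta)$-challenger in the pool.
> 3. If the total weight is at most $2^{T/4}$, **return** $\mathrm{Amplify}(\mathcal A,\gamma,\delta/4)$, where $\mathcal A$ picks one of this stage's $T$ leaders uniformly.

Call a round *accurate* if all its estimates are accurate. Given the past, this has probability at least $\frac{31}{32}$. We will use the inequality $(17/16)^T2^{-T/4}\le e^{-T/10}$.

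### 4.2 Correctness

**Lemma 7.** *Fix the pool and $\mu\in\mathcal F$. Suppose the arms of mean at least $\theta$ have total initial weight at least $1$. Then Algorithm 1 returns an arm of mean below $\theta-\epsilon-2\gamma$ with probability at most $\delta/2$.*

*Proof.* Condition on reaching stage $r$, and let $I$ be its number of inaccurate rounds. Then $\mathbb E[2^I]\le(33/32)^T$, so Markov's inequality gives
$$\mathbb P(I>T/4)\le e^{-T/10}\le2^{-r-2}\delta .$$
Outside an event of probability $\delta/4$, every executed stage thus has $I\le T/4$.

Consider an accurate round whose leader has mean below $\theta-\epsilon-\gamma$. The leader's mean is within $\eta\le\gamma$ of the best mean in the sample, so $\mu(x_j)<\theta-\epsilon$ for all $j$. Taking $f=\mu$ in (4) shows that every arm of mean at least $\theta$ is a challenger. The total weight of these arms therefore doubles.

Weights never decrease within a stage, so a stage that passes step 3 has at most $T/4$ such rounds. If also $I\le T/4$, at least half of its leaders have mean at least $\theta-\epsilon-\gamma$. Lemma 6 completes the proof. ∎

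### 4.3 Sample Complexity of Algorithm 1

**Lemma 8.** *Fix a pool of $n$ arms and $\mu\in\mathcal F$, and let $\sigma=\min\{\mathfrak s_\mu(\epsilon),n\}$. Algorithm 1 stops almost surely, and*
$$\mathbb E[\tau]\le C\sigma\log(2\sigma)\,(\sigma+\gamma^{-2})\log\frac{\sigma\Phi_0}\delta .$$

*Proof.* Consider a stage with $s>\sigma$. The pool then contains no $\epsilon$-star of size $s$ centered at $\mu$. Condition on the history before some round of this stage. For the analysis, sample one more arm $x_{m+1}$ independently from the same weights.

Call $i\in\{1,\dots,m+1\}$ *critical* if some $f_i\in\mathcal F$ satisfies
$$|f_i(x_j)-\mu(x_j)|\le\eta\quad\text{and}\quad f_i(x_i)>f_i(x_j)+\epsilon\qquad\text{for all }j\ne i.\tag{5}$$
Since $\eta\le s^{-1/2}$, any $s$ critical indices would form an $\epsilon$-star centered at $\mu$. So fewer than $s$ indices are critical. The definition is symmetric in the indices and does not involve the rewards. By exchangeability,
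$$\mathbb P(m+1\text{ is critical})\le\frac s{m+1}\le\frac1{32}.$$

If the round is accurate and $x_{m+1}$ is a challenger, then $m+1$ is critical. The expected fraction of the weight on challengers is therefore at most $\frac1{32}+\frac1{32}$. Hence the total weight $\Phi_T$ at the end of the stage satisfies $\mathbb E[\Phi_T]\le(17/16)^T\Phi_0$, and
$$\mathbb P(\Phi_T>2^{T/4})\le\Phi_0e^{-T/10}\le\delta/8\le1/80 .$$

The rounds of stage $r$ use at most
$$B_r=Cr2^r(2^r+\gamma^{-2})\log(2^{r+2}\Phi_0/\delta)$$
pulls, and $2\le B_{r+1}/B_r\le16$. Let $r_0$ be the first stage with $2^{r_0}>\sigma$, so that $2^{r_0}\le2\sigma$. The expected cost of all rounds is at most
$$2B_{r_0}+B_{r_0}\sum_{j\ge1}(16/80)^j\le3B_{r_0}.$$
Amplification adds at most $C\gamma^{-2}L$. ∎

Run Algorithm 1 on the standard pool with unit weights. Combining (3), Lemma 7 with $\theta=\mu^\circ$, and Lemma 8 gives the following.

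**Theorem 9.** *There is an $(\alpha,\epsilon+2\gamma,\delta)$-correct algorithm that, for every $M$ and every $\mu\in\mathcal F$ with $\sigma=\mathfrak s_\mu(\epsilon)<\infty$, satisfies*
$$\mathbb E^M_\mu[\tau]\le C\sigma\log(2\sigma)\,(\sigma+\gamma^{-2})\Big(\log\frac1\alpha+\log\frac1\delta\Big).$$

This algorithm does not need to know $\sigma$. It is two-phase in the sense of Aziz et al., since it draws all its arms before pulling any.

### 4.4 The Other Regimes

Call a pool arm *$\epsilon$-best for $f$* if its value under $f$ is within $\epsilon$ of the maximum of $f$ on the pool. The next two results are proved in Appendix B.

**Lemma 10.** *If $\mathfrak p(\epsilon)<\infty$, every pool carries a distribution $\nu$ that, for every $f\in\mathcal F$, gives mass at least $1/(2\mathfrak p(\epsilon))$ to the $\epsilon$-best arms for $f$.*

**Theorem 11.**

*(a) If there is no $\epsilon$-cycle, then $N(\alpha,\epsilon,\delta)=0$.*

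*(b) $N(\alpha,\epsilon+2\gamma,\delta)\le C\,\mathfrak p(\epsilon)L/\gamma^2$.*

*(c) $N(\alpha,\epsilon,\delta)\le CL/(\alpha\epsilon^2)$ for $\epsilon\le1$.*

*(d) If $\epsilon<\epsilon_1$, then $N(\alpha,\epsilon+2\gamma,\delta)\le CL/(\alpha h(\epsilon)^2)$ for all $\alpha\le\alpha_0(\mathcal F,\epsilon,\gamma)$.*

### 4.5 Comparison and Discussion

We now put the bounds together. Let $k_\alpha=\lceil1/\alpha\rceil-1$, so that $k_\alpha<1/\alpha$ and $k_\alpha-1\ge1/(2\alpha)$. Note also that $\log\frac1{4\delta}\ge L/3$.

**Proof of Theorem 2.** Suppose $\epsilon<\epsilon_1$. Apply Theorem 3(a) with $k=k_\alpha$, let $s\to\infty$, and then let $h\downarrow h(\epsilon)$. This gives the lower bound in (1), and Theorem 11(c) gives the matching rate. Being monotone, $h$ is continuous outside a countable set. At a continuity point, choose $\epsilon'<\epsilon$ with $h(\epsilon')\ge h(\epsilon)/2$. Theorem 11(d) at $\epsilon'$, with $2\gamma=\epsilon-\epsilon'$, gives the upper bound in (1).

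If $\epsilon_1<\epsilon<\epsilon_2$, use Theorem 3(b) with $k=k_\alpha$, and Theorem 9 at some $\epsilon'\in(\epsilon_1,\epsilon)$ with $2\gamma=\epsilon-\epsilon'$.

If $\epsilon_2<\epsilon<\epsilon_3$, use Theorem 3(c) with a fixed cycle, and Theorem 11(b) at some $\epsilon'\in(\epsilon_2,\epsilon)$ in the same way.

Finally, an $\epsilon$-cycle remains a cycle at a slightly larger tolerance. So none exists for $\epsilon\ge\epsilon_3$, and Theorem 11(a) applies. ∎

The bounds are non-asymptotic. One consequence is that beating the linear rate at a single value of $\alpha$ forces a logarithmic rate at all values.

**Corollary 12.** *Suppose $N(\alpha_0,\epsilon,\delta_0)<\frac1{8\kappa\alpha_0}\log\frac1{4\delta_0}$ for some $\alpha_0\le\frac14$ and $\delta_0\le\frac1{10}$. Then for all $\alpha$, $\gamma$ and $\delta$,*
$$N(\alpha,\epsilon+2\gamma,\delta)\le\frac{C\log(1/\alpha_0)}{\alpha_0^2\gamma^2}\,\log\frac1{\alpha\delta}.$$

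*Proof.* Theorem 3(a) with $s=k=k_{\alpha_0}$ and $h=1$ shows that $\mathfrak s(\epsilon)<k_{\alpha_0}$. Apply Theorem 9. ∎

A second consequence is that $\mathfrak s$ and $\mathfrak p$ determine the complexity up to a polynomial, at the cost of a factor of three in the tolerance.

**Corollary 13.** *Let $S=\min\{\mathfrak s(\epsilon),k_\alpha\}$ and $P=\min\{\mathfrak p(\epsilon),k_\alpha\}$. If $P\ge2$, then*
$$N(\alpha,\epsilon,\delta)\ge\frac c\kappa\,(SL+\log P),\qquad N(\alpha,3\epsilon,\delta)\le\frac C{\epsilon^2}\,S^2\log(2S)\,(L+\log P).$$

*Proof.* The lower bound follows from Theorem 3(b) with $k=P$, together with Theorem 3(a) with $s=k=S$ when $S\ge2$.

For the upper bound, note that $\epsilon<1$ and let $\gamma=\epsilon/2$. If $S=k_\alpha$, use Theorem 11(c). If $S<k_\alpha=P$, use Theorem 9. Otherwise $S=\mathfrak s(\epsilon)\le\mathfrak p(\epsilon)=P$. In that case, run Algorithm 1 on the standard pool with initial weights $2P\nu$, where $\nu$ comes from Lemma 10. Then apply (3), Lemma 7 with $\theta=\mu^\circ-\epsilon$, and Lemma 8 with $\Phi_0=2P$. ∎

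The following examples, constructed in Appendix C, show the limits of these statements.

**Proposition 14.** *Take unit-variance Gaussian rewards and $\Theta=[0,1]$.*

*(a) Any numbers $0<a_1<a_2<a_3\le1$ are the thresholds $\epsilon_1,\epsilon_2,\epsilon_3$ of some class.*

*(b) For every integer $K\ge64$, some class has $\mathfrak s(\frac14)\le4K$ and $N(\alpha,\frac12,\delta)\ge cK^2L$ for all $\alpha<K^{-2}$.*

*(c) Some class has $\epsilon_1=\epsilon_2=\frac14$ and satisfies $c/\delta\le N(\alpha,\frac14,\delta)\le CL/\delta$ for all $\alpha<\delta\le\frac1{20}$.*

*(d) Suppose the learner may pull and recommend any arm of $\mathcal W$, whether or not it was drawn. Then for every $\beta\in(0,1)$, some class has optimal complexity of order $\alpha^{-\beta}L$ at $\epsilon=\frac12$, for small $\alpha$.*

Part (b) shows that the quadratic dependence on $\sigma$ in Theorem 9 is necessary. Part (c) shows that the critical tolerances cannot in general be included in Theorem 2. Part (d) concerns the most permissive protocol of Aziz et al. It shows that the gap between logarithmic and linear rates depends on obtaining arms from the reservoir, as their algorithm does.

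## 5 Conclusion

We have determined how far prior knowledge of the mean mapping can improve the lower bound of Aziz et al. in the worst case over arm distributions. If the class contains arbitrarily large stars, the bound survives with $\epsilon$ replaced by their height. Otherwise, at every larger tolerance, the complexity is at most of order $\log\frac1\alpha+\log\frac1\delta$. Peak families and cycles decide which of these two terms are needed.

Our results concern the expected number of pulls. Under a hard budget, Gong and Sellke (2023) show that additional factors in $\delta$ appear without structure. A classification in that setting remains open.

## Appendix A. The Two Subroutines

### A.1 Proof of Lemma 5

Repeat entries of the pool until its size is a power of two, which is less than $2n$. In round $r=1,2,\dots$, pair the remaining entries and compute an $(a_r,p_r)$-estimate of each, where
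$$a_r=\tfrac\gamma6\big(\tfrac34\big)^r,\qquad p_r=\tfrac1{40}2^{-r}.$$
Keep the entry with the larger estimate in each pair, and return the last survivor.

In each round, fix a pair that contains a currently best entry. If both of its estimates are accurate, the best remaining mean falls by at most $2a_r$. The guarantee follows from $\sum_r2a_r\le\gamma$ and $\sum_r2p_r\le\frac1{20}$. The number of pulls is $O\big(n\gamma^{-2}\sum_r r(8/9)^r\big)=O(n/\gamma^2)$. ∎

### A.2 Proof of Lemma 6

Let $K=\lceil32\log\frac{64}\delta\rceil$. Repeat the following attempt independently until a candidate is accepted.

1. Run $\mathcal A$ to obtain a candidate $w$, and compute a $(\frac\gamma4,\frac\delta{64})$-estimate $y$ of it.
2. Run $\mathcal A$ another $K$ times, and compute a $(\frac\gamma4,\frac1{32})$-estimate of each output.
3. Accept $w$ if at most $K/3$ of these estimates exceed $y+\gamma/2$.

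*Acceptance is likely.* Choose $z$ such that the output of $\mathcal A$ has mean at least $z$ with probability at least $\frac18$, and mean above $z$ with probability at most $\frac18$. Suppose $\mu(w)\ge z$ and $y$ is accurate. Then $y+\gamma/2>z+\gamma/4$. Each estimate in step 2 independently exceeds $y+\gamma/2$ with probability at most $\frac5{32}<\frac13-\frac18$. By Hoeffding's inequality, $w$ is rejected with probability at most $e^{-K/32}\le\delta/64$. So an attempt accepts with probability at least $\frac18(1-\frac\delta{32})\ge\frac1{16}$. Wald's identity gives the cost bound.

*Bad acceptance is unlikely.* Let $\theta$ be as in the statement. Suppose $\mu(w)<\theta-\gamma$ and $y$ is accurate. Then $y+\gamma/2<\theta-\gamma/4$. Each estimate in step 2 exceeds $y+\gamma/2$ with probability at least $\frac{15}{32}>\frac13+\frac18$, so $w$ is accepted with probability at most $\delta/64$. An attempt therefore accepts an arm of mean below $\theta-\gamma$ with probability at most $\delta/32$.

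The attempts are i.i.d., so the final error probability is at most $16\cdot\delta/32\le\delta$. ∎

## Appendix B. Proofs for Section 4.4

### B.1 Proof of Lemma 10

Only finitely many subsets of the pool occur as sets of $\epsilon$-best arms. Choose one mapping for each. Let
$$v=\max_\nu\min_f\ \nu(\epsilon\text{-best arms for }f)>0 .$$
By the minimax theorem, there is a distribution $\pi$ on the chosen mappings under which each fixed arm is $\epsilon$-best with probability at most $v$.

Draw $f_1,\dots,f_k$ independently from $\pi$, and let $w_i$ be the first maximizer of $f_i$ in the pool. Join distinct $i$ and $j$ by an edge if $w_j$ is $\epsilon$-best for $f_i$, or $w_i$ is $\epsilon$-best for $f_j$. By independence, each edge has probability at most $2v$. So some outcome has average degree at most $2kv$.

By Turán's theorem, a graph with $k$ vertices and average degree $D$ has an independent set of size at least $k/(1+D)$. An independent set of our graph is an $\epsilon$-peak family, so $\mathfrak p(\epsilon)\ge k/(1+2kv)$. Letting $k\to\infty$ gives $v\ge1/(2\mathfrak p(\epsilon))$.

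The distribution $\nu$ can be chosen as a function of a finite set system, namely the index sets $J$ for which some $f\in\mathcal F$ has no $\epsilon$-best arm in $J$. This is a condition given by strict inequalities, so the choice is measurable by Assumption 2. ∎

### B.2 Proof of Theorem 11

**(a)** Draw the standard pool. Put an arc from $w$ to $w'$ if some $f\in\mathcal F$ has $f(w')>f(w)+\epsilon$. This finite graph is acyclic, so it has a sink. A sink is $\epsilon$-best for every $f$, and by (3) it can be recommended without any pulls.

**(b)** Assume $\mathfrak p(\epsilon)<\infty$, and draw the standard pool. Let $\mathcal A$ sample $4\mathfrak p(\epsilon)$ arms from the distribution of Lemma 10 and run Knockout on them. Its output has mean at least $\mu^\circ-\epsilon-\gamma$ with probability at least $1-e^{-2}-\frac1{20}>\frac12$. Return $\mathrm{Amplify}(\mathcal A,\gamma,\delta/2)$ and use (3).

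**(c)** Let $\mathcal A$ draw $\lceil3/\alpha\rceil$ fresh arms and run Knockout with $\gamma=\epsilon/2$. Its output has mean at least $q-\epsilon/2$ with probability at least $1-e^{-3}-\frac1{20}>\frac12$. Return $\mathrm{Amplify}(\mathcal A,\epsilon/2,\delta)$.

**(d)** Put $h=h(\epsilon)/2$. There is an integer $s$ such that no $\epsilon$-star of size $s$ has height at most $h$. Let $\eta=\min\{s^{-1/2},h\}$, $n=\lceil3/\alpha\rceil$ and $m=\lceil\sqrt n\rceil$. The procedure $\mathcal A$ draws a fresh pool of $n$ arms and then takes four steps.

1. Run Knockout with tolerance $h/8$, and compute an $(\frac h8,\frac1{20})$-estimate $y$ of its output. Set $u=y+h/4$.
2. Sample $x_1,\dots,x_m$ independently and uniformly from the pool, and compute an $(\frac\eta2,\frac1{20nm})$-estimate of each. Call a pool entry $w$ a *candidate* if some $f\in\mathcal F$ satisfies both (4) and $f(w)<u$.
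3. Pull each candidate repeatedly, with rewards $Z_1,Z_2,\dots$. Discard it as soon as $\sum_{j\le t}(Z_j-u+h/2)\le-12/h$. Retain it if it survives $t_0=\lceil48h^{-2}\log(en)\rceil$ pulls.
4. Run Knockout with tolerance $\gamma$ on $x_1,\dots,x_m$ together with the retained entries, and return its output.

*Success probability.* With probability at least $\frac9{10}$, step 1 gives $\mu^\circ<u<\mu^\circ+3h/8$. Suppose this holds and all estimates in step 2 are accurate. Then either some $x_j$ has mean at least $\mu^\circ-\epsilon$, or $f=\mu$ shows that a best pool entry is a candidate.

In the second case, that entry's increments in step 3 have mean at least $h/8$. By sub-Gaussianity,
$$\exp\Big(-\frac h4\sum_{j\le t}(Z_j-u+h/2)\Big)$$
is a nonnegative supermartingale starting at $1$. The maximal inequality shows that the entry is discarded with probability at most $e^{-3}<\frac1{20}$.

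We also have $\mathbb P(\mu^\circ<q)\le e^{-3}$, and steps 2 and 4 each fail with probability at most $\frac1{20}$. Altogether, $\mathcal A$ returns an arm of mean at least $q-\epsilon-\gamma$ with probability at least $\frac7{10}$.

*Number of high candidates.* Condition on the pool and on an arbitrary value of $u$. Call an entry *high* if its mean exceeds $u-h$, and *low* otherwise. Add an independent uniform entry $x_{m+1}$. Call $i\le m+1$ *critical* if $x_i$ is high and some $f_i\in\mathcal F$ satisfies both (5) and $f_i(x_i)<u$.

At most $s$ indices are critical. Otherwise, take $s+1$ of them and remove one, say $j$, with the largest mean. Each remaining $i$ satisfies
$$\mu(x_i)-h\le\mu(x_j)-\eta\le f_i(x_j)<f_i(x_i)<u<\mu(x_i)+h .$$
The remaining indices would thus form an $\epsilon$-star of size $s$ and height at most $h$ centered at $\mu$, which does not exist.

If the estimates in step 2 are accurate and $x_{m+1}$ is a high candidate, then $m+1$ is critical. By exchangeability, the expected number of high candidates is at most
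$$n\Big(\frac s{m+1}+\frac1{20n}\Big)\le s\sqrt n+1 .$$

*Cost.* A low candidate has increments of mean at most $-h/2$. For $t\ge48/h^2$, it can survive $t$ pulls only if its centered reward sum exceeds $th/4$, which has probability at most $e^{-th^2/32}$. It therefore costs $O(h^{-2})$ pulls in expectation and is retained with probability at most $1/n$. A high candidate costs at most $t_0$ pulls.

Summing over the four steps, the expected cost of $\mathcal A$ is at most
$$C\,\frac n{h^2}+Cs\sqrt n\,\log(en)\Big(\frac1{\eta^2}+\frac1{\gamma^2}\Big).$$
The first term dominates once $\alpha\le\alpha_0(\mathcal F,\epsilon,\gamma)$. Returning $\mathrm{Amplify}(\mathcal A,\gamma,\delta)$ proves the claim. ∎

## Appendix C. Proof of Proposition 14

**(a)** Let $\mathcal W$ consist of two copies of $\mathbb N$ and two further arms $u,v$. Each mapping vanishes outside one of these three parts. The class contains:

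- $a_1\mathbf 1_{\{i\}}$ for each $i$ in the first copy;
- for each $t$ in the second copy, the mapping $g_t$ that on this copy equals $0$ below $t$, $a_3$ at $t$, and $a_3-a_2$ above $t$;
- $a_3\mathbf 1_{\{u\}}$ and $a_3\mathbf 1_{\{v\}}$.

The first family gives stars of every size for $\epsilon<a_1$, centered at $a_3\mathbf 1_{\{u\}}$. The second gives peak families of every size for $\epsilon<a_2$. The third gives a cycle for $\epsilon<a_3$. All values lie in $[0,a_3]$, so $\epsilon_3=a_3$.

For $\epsilon\ge a_1$, a peak family of size at least two has no arm in the first copy. For $w<w'$ in the second copy, $g_t(w)>g_t(w')$ only when $t=w$, and the difference is then $a_2$. Hence $\mathfrak p(\epsilon)\le3$ for $\epsilon\ge a_2$, which gives $\epsilon_2=a_2$.

For $\epsilon\ge a_1$, a star of size $s\ge5$ has three arms $w_1<w_2<w_3$ in the second copy. The peak inequalities force $f_1(w_2)=a_3-a_2$ and $f_3(w_2)=0$. So $a_3-a_2\le2s^{-1/2}$, which bounds $s$. Thus $\epsilon_1=a_1$.

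**(b)** Let $\mathcal W=\{1,\dots,K\}^2$ and $\lambda=K^{-1/2}\le\frac18$. The class contains $f_0=0$ and one mapping $f_{b,t}$ for each arm $(b,t)$. This mapping vanishes outside row $b$. At $(b,w)$ it equals $\lambda$ if $w<t$, $1$ if $w=t$, and $2\lambda$ if $w>t$.

In a $\frac14$-star of size $s\ge2$, the mapping attached to $(b,t)$ must be $f_{b,t}$. If $s>2K$, some row contains three arms of the star. The mappings of the outer two differ by $\lambda$ at the middle one, so $\lambda\le2s^{-1/2}$. Hence $s\le4K$.

Now let $M$ be uniform and $\alpha<K^{-2}$. At tolerance $\frac12$, the only acceptable arm under $f_{b,t}$ is $(b,t)$. Apply Lemma 4 with these $K^2$ disjoint singletons and $V=1+4K\lambda^2=5$.

**(c)** Let $\mathcal W=\mathbb N$. The class contains the constant $f_0=\frac12$ and the mappings
$$f_{i,j,t}=\tfrac12+\tfrac14\mathbf 1_{\{i\}}-t\mathbf 1_{\{j\}},\qquad i\ne j,\quad 0<t\le\tfrac14 .$$
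Stars of every size exist for $\epsilon<\frac14$, while $\mathfrak p(\frac14)\le2$. So $\epsilon_1=\epsilon_2=\frac14$.

At tolerance $\frac14$, at most one arm is unacceptable. Draw the standard pool. If it contains at least $2/\delta$ distinct arms, recommend one of them uniformly. Otherwise, amplify Knockout on the distinct arms, with $\gamma=\frac18$ and error $\delta/2$. This algorithm is correct and uses at most $CL/\delta$ pulls in expectation.

For the lower bound, let $M$ be uniform on $\{1,\dots,k\}$, where $k=\lfloor1/(10\delta)\rfloor$. Take a correct algorithm with finite expected cost. On the support of $M$, the mapping $g_i=\frac12+\frac14\mathbf 1_{\{i\}}$ agrees with a member of $\mathcal F$.

For distinct $i,j\le k$, arm $j$ is unacceptable under $f_{i,j,t}$, so it is recommended with probability at most $\delta$. Apply (2) to $g_i$ and $f_{i,j,t}$, and let $t\to0$. This gives $\mathbb P^M_{g_i}(\hat s=j)\le\delta$. Therefore $\mathbb P^M_{g_i}(\hat s=i)\ge1-k\delta\ge\frac9{10}$. Lemma 4, with error $\frac1{10}$ and $V=\frac1{16}$, yields $\mathbb E_0[\tau]\ge c/\delta$.

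**(d)** Let the arms be the nonempty finite subsets of $\mathbb N$. The class contains $f_0=0$ and
$$f_i(w)=|w|^{-\beta/2}\,\mathbf 1(i\in w),\qquad i\ge1 .$$
Put $K=\lfloor4^{1/\beta}\rfloor$. Under $f_i$, an arm has mean at least $\frac12$ exactly when it contains $i$ and has at most $K$ elements.

For the lower bound, let $M$ be uniform on the arms $\{1\},\dots,\{k\}$, where $k=k_\alpha$. The acceptable arms under $f_i$ form the set $A_i=\{w:i\in w,\ |w|\le K\}$, and each arm lies in at most $K$ of these sets. Every arm satisfies
$$\sum_{i\le k}f_i(w)^2\le|w\cap\{1,\dots,k\}|^{1-\beta}\le k^{1-\beta}.$$
Lemma 4, whose proof does not depend on how arms are obtained, gives a lower bound of order $\alpha^{-\beta}L$ for small $\alpha$.

For the upper bound, let $\mathcal A$ draw $\lceil3/\alpha\rceil$ arms and form the union of those with at most $K$ elements. It enlarges this union to a set $U$ of size $2^R=O(K/\alpha)$ and then bisects. For $r=R-1,\dots,0$, it computes a $(\frac12 2^{-r\beta/2},\frac14 2^{r-R})$-estimate of one half of the current set, a half having $2^r$ elements. It keeps that half if the estimate exceeds $\frac12 2^{-r\beta/2}$, and the other half otherwise. It returns the final singleton. The cost is at most
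$$C\sum_{r<R}2^{r\beta}(R-r+1)=O_\beta(\alpha^{-\beta}).$$

If $q\le\frac12$, every arm is acceptable. Otherwise $\mu=f_i$ for some $i\ge1$, and $i\in U$ with probability at least $1-e^{-3}$. All the estimates are accurate with probability at least $\frac34$. So $\mathcal A$ returns the arm $\{i\}$, of mean $1$, with probability at least $\frac12$. Hence $\mathrm{Amplify}(\mathcal A,\frac12,\delta)$ is correct in both cases and uses $O_\beta(\alpha^{-\beta}L)$ pulls in expectation. ∎
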